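# Revisiting Semi-Verified Learning: Clean-Subset Reweighting and the Exchange Rate Between Trusted and Untrusted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-verified learner receives $n$ untrusted samples, of which only an $\alpha$-fraction are genuine, and a clean subset of size $m$. Known methods for $d$-dimensional regression either ignore the untrusted data, which requires $m\gtrsim d$, or list-decode it with $n=d^{\mathrm{poly}(1/\alpha)}$. We determine the trade-off for $\sqrt d\le m\ll d$. For Gaussian models with one hidden direction, the threshold for weak recovery is $n\approx d\,(d/m)^{2k-2}$, where the integer $k$ is computed from the model and $\alpha$. Above the threshold, a polynomial-time reweighting algorithm succeeds against arbitrary added covariates and labels. Below it, every low-degree polynomial estimator fails. For linear regression the algorithm reaches the noise level, and $d^{1-\alpha}$ clean samples reduce the cost to a polynomial whose degree does not depend on $\alpha$. The method builds on the signed, mean-centered similarity between training points and a clean subset that underlies meta reweighting.

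## 1 Introduction

Large datasets are collected from sources that cannot all be trusted, and only a small part of any such dataset can be checked by hand. Charikar, Steinhardt and Valiant (2017) formalized this situation as *semi-verified learning*. They asked how a few trusted points can be used to extract information from a large sample in which most points may be adversarial.

The standard answer is list decoding: compute a short list of candidates from the untrusted data, then use the trusted points to choose one. For Gaussian linear regression with inlier fraction $\alpha$, the best published list decoders use $d^{O(1/\alpha^4)}$ samples (Karmalkar et al., 2019; Raghavendra and Yau, 2020). Statistical query lower bounds indicate that the exponent must grow as $\alpha$ decreases (Diakonikolas et al., 2021a). At the other extreme, $O(d)$ trusted points solve the problem by themselves.

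These results leave the computational value of a clean subset of size $m\ll d$ undetermined. The upper bounds do not improve as $m$ grows. The lower bounds do not transfer, because simulating $m$ trusted points by guessing costs $\exp(\Omega(m))$. We know of no earlier result that resolves this range. Appendix A discusses related work.

In this work we resolve it, up to logarithmic factors and with hardness measured by low-degree polynomials, for every $m\ge\sqrt d$. Our starting point is the analysis of meta reweighting by Zhang, Holtz, Mishne and Cloninger (2025). They show that sample weights are driven by a label-signed similarity between each training point and the clean subset, and that mean-centering removes a global bias from this signal. Their analysis assumes that the similarities have the correct sign. When $m\ll d$, the sign is almost pure noise. The similarity is still *unbiased*, however, even for adversarial points, and we show that centered products of independent similarities suffice to filter the data.

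Our contributions are as follows.

- **Reweighting algorithm.** We obtain weak recovery from $\widetilde O\big(d(d/m)^{2k-2}\big)$ untrusted samples, in time polynomial in the sample size (Theorem 1).
- **Matching lower bound.** With polylogarithmically fewer samples, low-degree estimators do essentially no better than they could with the clean subset alone (Theorem 2).
- **Regression with a corrupted majority.** The same trade-off governs recovery to the noise level (Corollary 1). With 90% outliers and $m=d^{0.99}$, for example, $\widetilde O(d^{1.18})$ untrusted samples suffice.

### 1.1 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For a symmetric tensor $T$, we write $T[v_1,\dots,v_r]$ for its contraction with $v_1,\dots,v_r$. The $(a,a')$ *flattening* of a tensor of order $a+a'$ is the corresponding $d^a\times d^{a'}$ matrix. For $W\subseteq[n]$, put $\mathbb E_W[f]=\frac1n\sum_{i\in W}f_i$.

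Let $\mathrm{He}_j$ be the monic Hermite polynomials, and let $h_{\le j}=(\mathrm{He}_a/\sqrt{a!})_{a=0}^j$. The Hermite tensor of order $j$ is

$$
H_j(x)=\sum_{\pi}(-1)^{|\pi|}\bigotimes_{\text{pairs of }\pi}I_d\ \otimes\bigotimes_{\text{unmatched legs}}x, \tag{1}
$$

where $\pi$ ranges over partial matchings of the $j$ legs. For a unit vector $e$, it satisfies $H_j(x)[e^{\otimes j}]=\mathrm{He}_j(\langle e,x\rangle)$.

Throughout, $d$ is large, $n$ is at most a fixed polynomial in $d$, and $\ell=\log d$. Constants $c,C$ may depend on all fixed parameters. Running times count real arithmetic, with exact eigendecompositions and unit-cost evaluation of fixed functions of a label.

## 2 Background and Semi-Verified Framework

**Clean distribution.** Fix a known law $P$ of a pair $(t,y)\in\mathbb R^2$. For a unit vector $e\in\mathbb R^d$, let $P_e$ be the law of $(x,y)$, where

$$
x=te+x^\perp,\qquad x^\perp\sim\mathcal N(0,I-ee^\top)\ \text{ independent of }(t,y).
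$$

This family includes linear regression, probit classification, and Gaussian mean estimation, for which the label is constant.

**Training set and clean subset.** A set of $\lceil\alpha n\rceil$ inliers is drawn independently from $P_e$. An adversary sees them and $e$, adds arbitrary pairs until there are $n$ points, and shuffles the result. The learner also receives $m$ fresh samples from $P_e$, which the adversary does not see. We write $t_i=\langle e,x_i\rangle$ for every training point, including the outliers.

**Similarity coupling.** Let $\phi$ satisfy $\mathbb E[\phi(y)t]=1$. A block of $m'$ clean samples defines a *probe*

$$
g=\frac1{m'}\sum_{j=1}^{m'}\phi(y_j^v)\,x_j^v,\qquad
\langle g,x_i\rangle=\frac1{m'}K(x_i,X_{\rm clean})\,\phi(y^v), \tag{2}
$$

where $K$ is the linear kernel. In regression, $\phi(y^v)$ is a rescaled validation residual, so (2) is the coupling studied by Zhang et al. (2025). For any training point with $\|x_i\|^2=O(d)$, the score $\langle g,x_i\rangle$ has mean $t_i$ and variance $O(d/m')$.

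## 3 Theoretical Analysis

We use one assumption for the algorithm and a second for the lower bound.

**Assumption 1.** Under $P$, the variable $t$ is sub-Gaussian, and there is a function $\phi$ with $\phi(y)$ sub-Gaussian and $\mathbb E[\phi(y)t]=1$.

**Assumption 2.** Under $P$, we can write $t=t_0+\varsigma z$ for some $\varsigma>0$, where $z\sim\mathcal N(0,1)$ is independent of $(t_0,y)$.

Both hold for regression with Gaussian noise, probit classification, and Gaussian mean estimation, whenever the signal is nonzero.

**Visibility of the hidden direction.** Define

$$
A_j(y)=\mathbb E_P\big[h_{\le j}(t)h_{\le j}(t)^\top\mid y\big],\qquad
\Gamma_j=\mathbb E\,\lambda_{\max}(A_j(y)).
$$

Then $1=\Gamma_0\le\Gamma_1\le\cdots$. The exponent of the problem is the integer $k$ with $\Gamma_{k-1}<1/\alpha<\Gamma_k$.

### 3.1 The Exchange Rate

The zero estimator has squared error $1$, and optimally rescaling a probe improves this by only $\Theta(m/d)$. The next two results identify when the untrusted data gives substantially more.

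**Theorem 1.** *Suppose Assumption 1 holds and $\alpha\Gamma_k>1$ for an integer $k\ge2$. There is a constant $C$ such that, if $\ell^C\le m\le d$ and*

$$
n\ \ge\ \ell^{C}\,d\,(d/m)^{2k-2},
$$

*then with probability $1-o(1)$ Algorithm 1 returns $\widehat e$ with $\|\widehat e-e\|^2\le1-\ell^{-7k}$. Its running time is a polynomial in $n$ and $d$ whose degree is an absolute constant.*

An estimator has *degree $D$* if each of its coordinates is a polynomial of degree at most $D$ in the covariates of both samples. Its coefficients may depend arbitrarily on all the labels.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\alpha\Gamma_{k-1}<1$ for an integer $k\ge2$. There are a constant $C$ and a mixture $Q=\alpha'P+(1-\alpha')O$, with $\alpha'>\alpha$, for which the following holds. Draw $e$ uniformly from $\{\pm d^{-1/2}\}^d$, draw $n$ untrusted samples from $Q_e$, and draw $m\ge\sqrt d$ clean samples from $P_e$. If $D\ge2$ and*

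$$
n\ \le\ D^{-C}\,d\,(d/m)^{2k-2},
$$

*then every estimator of degree $D$ satisfies $\mathbb E\|\widehat e-e\|^2\ge1-D^Cm/d$.*

Since $\alpha'>\alpha$, the training set in Theorem 2 contains at least $\alpha n$ inliers except with probability $\exp(-\Omega(n))$.

For $m=d^{1-\delta}$ with $0<\delta\le\frac12$, the two theorems meet at

$$
n=d^{\,1+(2k-2)\delta}.
$$

A polynomial factor below this value, estimators of degree $d^{\Omega(1)}$ fail. The lower bound at $m=\sqrt d$ also applies to estimators that use fewer clean samples. For $\delta<\frac12$, Theorem 1 therefore uses polynomially fewer samples than any low-degree estimator based on the untrusted data alone.

The exponent has a short explanation. The condition $\alpha\Gamma_k>1$ forces a visible moment of order at most $2k$ along $e$. We replace $2k-2$ of its factors $t_i$ by independent scores (2), leaving a $d\times d$ matrix. The product of the scores has variance about $(d/m)^{2k-2}$, so the spectral noise should be about $\sqrt{d(d/m)^{2k-2}/n}$.

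Outliers can invalidate this calculation. They may be correlated, so that their noise does not average out, or they may have large values of $t_i$ that no individual score reveals. The filtering phase removes both obstacles. The proofs are in Appendices B and C.

### 3.2 Linear Regression with a Corrupted Majority

Subtracting a partial estimate from a regression problem produces another regression problem. Weak recovery can therefore be iterated.

**Corollary 1.** *Fix $\alpha\le\frac12$ and put $k=\lfloor1/\alpha\rfloor$. Let clean samples satisfy $x\sim\mathcal N(0,I)$ and $y=\langle\theta,x\rangle+\zeta$, with independent $\zeta\sim\mathcal N(0,\sigma^2)$. Suppose $\sigma>0$ is known and $\|\theta\|/\sigma$ is at most polynomial in $d$.*

1. *If $\ell^C\le m\le d$ and $n\ge\ell^Cd(d/m)^{2k-2}$, an algorithm with the running time of Theorem 1 returns $\widehat\theta$ with $\|\widehat\theta-\theta\|\le C_\alpha\sigma$, with probability $1-o(1)$. The constant $C_\alpha$ depends only on $\alpha$.*
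2. *For $\|\theta\|=1$ and any fixed $\sigma>0$, the lower bound of Theorem 2 holds with this $k$.*

In particular, $m=d^{1-\alpha}$ gives $n\le d^3$ for every fixed $\alpha\le\frac12$. The proof is in Appendix D.

## 4 Revisiting Filtering-Based Algorithms

We use weights in $\{0,1\}$ and let $W$ be the set of points with weight one. Put

$$
L=\ell^6,\qquad \varepsilon=L^{-2k},\qquad b=m/\ell^{24k+4},\qquad \beta_a=b^{\max(a-1,0)}.
$$

Taking $C$ large in Theorem 1 ensures that $b\ge1$ and $n\ge d(d/b)^{2k-2}$. Consequently,

$$
d^a/n\le\beta_a\qquad(0\le a\le2k-1). \tag{3}
$$

Every probe uses a fresh block of $\lceil Cb\ell/\varepsilon^2\rceil$ clean samples. The algorithm uses $O(\ell^2)$ probes, so $m$ clean samples suffice.

**(1) Hidden moments.** Call $(s,a)$ *admissible* if $0\le a\le2k-1$ and $0\le s\le\max(k-a,0)$. The filter controls the positive semidefinite matrices

$$
M_{s,a}(W)=\mathbb E_W\big[t^{2s}H_a(x)H_a(x)^\top\big].
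$$

For $s\ge1$, these depend on the unknown direction.

**(2) Mean-centered couplings.** For $s,a\ge1$, estimate $M_{s,a}$ by the $(a,a)$ flattening of

$$
\widehat M_{s,a}=\mathbb E_W[H_{2s+2a}(x)]\,[g_1,\dots,g_{2s}].
$$

For $s=0$, use the exact matrix. By (1), the leading term weights each point by a product of $2s$ clean-subset similarities. The remaining terms center this product. Without them, even Gaussian data would contribute terms such as $g_1g_2^\top$, of norm at least of order $d/m$.

**(3) Label-aware scaling.** Let $p_i$ be a unit top eigenvector of $A_k(y_i)$, and expand

$$
F_i(t):=\langle p_i,h_{\le k}(t)\rangle^2=1+\sum_{j=1}^{2k}c_{ij}\mathrm{He}_j(t). \tag{4}
$$

The constant term is $\|p_i\|^2=1$, and $|c_{ij}|\le C$. Fix $\gamma>0$ with $\alpha\Gamma_k>1+2\gamma$.

**(4) Alignment.** The filtered moments identify a subspace that is correlated with $e$ and has dimension much smaller than $m$. One more probe estimates the component of $e$ in that subspace.

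> **Algorithm 1: Clean-subset filtering**
>
> 1. Set $W=\{i:\|x_i\|^2\le4d\}$ and $\Lambda=2^{\lceil2k\log_2d\rceil}$.
> 2. For each admissible $(s,a)$ with $a\ge1$, set $Y=0$ on $\mathcal S_a=\operatorname{span}\{H_a(x_i):i\le n\}$ and repeat the following $R=\lceil400\log n\rceil$ times.
>    - Set $U=\exp(Y)/\operatorname{tr}\exp(Y)$.
>    - Delete from $W$ every $i$ with $H_a(x_i)^\top UH_a(x_i)>L\beta_a/20$.
>    - Compute $\widehat M_{s,a}$ from the new $W$ and fresh probes, and compress it to $\mathcal S_a$.
>    - Add $\widehat M_{s,a}/(40\Lambda L^{s+a}\beta_a)$ to $Y$.
> 3. Halve $\Lambda$. If $\Lambda>1$, return to step 2.
> 4. Set $T_j=\frac1n\sum_{i\in W}c_{ij}H_j(x_i)$. Using fresh probes, set $\widehat G=\sum_{j=2}^{2k}T_j[g_1,\dots,g_{j-2}]$.
> 5. Let $\Pi$ project onto the span of $T_1$ and the eigenvectors of $\widehat G$ with eigenvalue above $\gamma/4$. Return $\widehat e=\Pi g$ for a fresh probe $g$.

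**Remarks on computation.** No large tensor has to be stored. Each $\mathcal S_a$ has dimension at most $n$. By (1), every required inner product or contraction of Hermite tensors is a sum of constantly many products of ordinary inner products and powers of $d$. The algorithm can therefore work with matrices of size at most $\max(n,d)$, which gives the running time in Theorem 1.

## 5 Conclusions

For Gaussian hidden-direction models, trusted and untrusted samples trade off along the curve $n\,m^{2k-2}\approx d^{2k-1}$ when $m\ge\sqrt d$. The gain comes from using the clean subset during filtering, even though its similarity to any single training point is mostly noise.

The lower bound concerns low-degree estimators, so it is evidence of computational hardness and does not rule out every algorithm. Outside regression, we prove only inverse-polylogarithmic correlation. The algorithm needs isotropic Gaussian structure and a clean subset hidden from the adversary. Its logarithmic factors are large, and we report no experiments. We make no optimality claim for $m<\sqrt d$.

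## Appendix A. Previous Studies

### A.1 Learning with Untrusted Data

**Clean subsets.** Ren et al. (2018) learn sample weights from validation gradients. Zhang et al. (2025) identify the similarity coupling and the role of centering, which are the ideas we adapt. Meister and Valiant (2018) study a discrete semi-verified model. For mean estimation, Diakonikolas et al. (2021b) isolate a small subspace of uncertain directions, and Zhao and Wan (2023) use clean data inside such a subspace. Our final projection follows this idea.

**Regression.** Batches provide another way around the cost of list decoding (Das et al., 2023; Diakonikolas et al., 2025a). They impose structure on the untrusted sample, which our model does not. The hard distribution in Appendix C follows the strategy of Diakonikolas et al. (2021a): match moments conditionally on the label while changing the label marginal. The test polynomial in Appendix D is the classical extremizer for the Christoffel function.

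### A.2 Spectral Methods and Lower Bounds

**Side information.** Without adversarial outliers, the same power of the initial overlap appears in tensor PCA with side information (Montanari and Richard, 2014) and in the dynamics of online gradient descent (Ben Arous et al., 2021). Those analyses rely on the signal tensor having rank one, which outliers destroy. Label-weighted Hermite tensors are used by Damian et al. (2024) and Diakonikolas et al. (2025b).

**Techniques.** Filtering by matrix multiplicative weights is due to Dong et al. (2019). Here it is applied to matrices that depend on the unknown parameter and are visible only through probes. Iterating matrix Gaussian inequalities over tensor flattenings goes back to Haagerup and Pisier (1993). Our lower bound uses the cumulant method of Schramm and Wein (2022). See Jia and Vijayaraghavan (2026) for a limitation of low-degree predictions.

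## Appendix B. Proof of Theorem 1

### B.1 Preliminaries

We use three standard results.

**(F1)** (Tropp, 2015, Theorem 4.1.1.) Let $B_u$ be fixed $d_1\times d_2$ matrices and $z_u$ independent standard Gaussians. With $v=\max(\|\sum B_uB_u^\top\|,\|\sum B_u^\top B_u\|)$,

$$
\Pr\Big(\Big\|\sum z_uB_u\Big\|\ge w\Big)\le(d_1+d_2)\exp(-w^2/2v).
$$

**(F2)** (A consequence of Tropp, 2015, Theorem 5.1.1.) For independent positive semidefinite $N\times N$ matrices with $\|X_i\|\le B$, with probability at least $1-\delta$,

$$
\Big\|\sum X_i\Big\|\le C\Big(\Big\|\sum\mathbb EX_i\Big\|+B\log(N/\delta)\Big).
$$

**(F3)** (Arora and Kale, 2016.) Let $B_1,\dots,B_R$ be symmetric $N\times N$ matrices of norm at most one, and let $0<\eta\le1$. If $U_\tau$ is $\exp(\eta\sum_{\tau'<\tau}B_{\tau'})$ normalized to trace one, then

$$
\lambda_{\max}\Big(\sum B_\tau\Big)\le\sum\langle U_\tau,B_\tau\rangle+\eta R+\frac{\log N}{\eta}.
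$$

Let $\mathcal I$ be the set of inliers. Call the training set *regular for $(e,(p_i))$* if the following hold.

- **(R1)** Every inlier has $\|x_i\|^2\le4d$, and $\|\mathbb E_{\mathcal I}[H_aH_a^\top]\|\le\ell^2\beta_a$ for $a\le2k-1$.
- **(R2)** Every $\mathcal I'\subseteq\mathcal I$ with $|\mathcal I\setminus\mathcal I'|\le n/\ell$ satisfies $\frac1n\sum_{i\in\mathcal I'}F_i(t_i)\ge1+\gamma$.

A probe has the form $g=\mu e+\nu\xi$, where

$$
\mu=\frac1{m'}\sum_j\phi(y_j^v)t_j^v,\qquad \nu^2=\frac1{m'^2}\sum_j\phi(y_j^v)^2,
$$

and $\xi\sim\mathcal N(0,I-ee^\top)$ is independent of $(\mu,\nu)$ and of everything computed earlier. Call the probe *accurate* if $|\mu-1|\le\varepsilon$ and $\nu^2\le\varepsilon^2/(b\ell)$.

**Lemma 1.** *The training set is regular with probability $1-o(1)$. Each probe is accurate with probability at least $1-d^{-2}$.*

*Proof.* The claim about probes follows from Bernstein's inequality for the sub-exponential variables $\phi(y)t$ and $\phi(y)^2$.

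All inliers satisfy the norm bound except with probability $n\exp(-cd)$. Under that bound, (1) gives $\|H_a(x)\|_F^2\le Cd^a$. For a tensor $B$ with $\|B\|_F=1$, expansion in a basis containing $e$ gives

$$
\langle B,H_a(x)\rangle=\sum_{j\le a}\mathrm{He}_j(t)\,q_j(x^\perp),\qquad \mathbb E q_j^2\le C.
$$

Hence $\|\mathbb E H_aH_a^\top\|\le C$. Applying (F2) to the summands truncated at $\|x\|^2\le4d$ gives the bound $C(1+\ell d^a/n)$. Together with (3), this proves (R1).

For an inlier, $\mathbb EF_i(t_i)=\Gamma_k$. Choose a constant $B_0$ with $\alpha\,\mathbb E\min(F_i(t_i),B_0)>1+2\gamma$. The law of large numbers applies to these truncated values, and deleting $n/\ell$ points changes their normalized sum by at most $B_0/\ell$. This proves (R2). ∎

From now on, fix a regular training set and condition on all probes being accurate. This conditioning does not affect the vectors $\xi$. The rest of Appendix B uses no other property of the data.

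### B.2 Accuracy of the Coupling

Call $W$ *$\Lambda$-bounded* if

$$
\|M_{s,a}(W)\|\le\Lambda L^{s+a}\beta_a\qquad\text{for every admissible }(s,a).
$$

Every subset of a $\Lambda$-bounded set is $\Lambda$-bounded.

**Lemma 2.** *Let $W$ be $\Lambda$-bounded and let $T=\mathbb E_W[cH_j]$, where $|c_i|\le1$. Suppose $j=r+a+a'\le2k$ and $a,a'\le2k-1$. Put $\Delta=\Lambda L^{j/2}\sqrt{\beta_a\beta_{a'}}$. In the $(a,a')$ flattening,*

$$
\big\|T[e^{\otimes r}]-\mathbb E_W[c\,t^rH_aH_{a'}^\top]\big\|\le C\Delta/L,
\qquad \|T[e^{\otimes r}]\|\le C\Delta.
$$

*Proof.* Since $r\le\max(k-a,0)+\max(k-a',0)$, we can write $r=s+s'$ with $(s,a)$ and $(s',a')$ admissible. Cauchy–Schwarz gives

$$
\|\mathbb E_W[c\,t^rH_aH_{a'}^\top]\|\le\sqrt{\|M_{s,a}\|\,\|M_{s',a'}\|}\le\Delta. \tag{5}
$$

Divide the legs in (1) into contracted legs, row legs and column legs. Group the matchings by the set of pairs that lie neither entirely among the rows nor entirely among the columns. The empty set contributes $t^rH_aH_{a'}^\top$.

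Up to a sign and permutations of rows and columns, any other set contributes

$$
t^{r_1}\,(H_{a_1}\otimes e^{\otimes l_1})(H_{a_2}\otimes e^{\otimes l_2})^\top\otimes I_d^{\otimes l_3},
$$

where $a_1\le a$, $a_2\le a'$ and $r_1+a_1+a_2\le j-2$. The factors $e$ and $I_d$ do not change the spectral norm. By (5) for these smaller indices, the weighted average of this term has norm at most $\Delta/L$. There are constantly many such terms. ∎

**Lemma 3.** *In Lemma 2, suppose also that $a,a'\ge1$. For fresh accurate probes, with probability at least $1-d^{-2}$,*

$$
\big\|T[g_1,\dots,g_r]-T[e^{\otimes r}]\big\|\le C\varepsilon\Delta.
$$

*Proof.* Substitute $g_l=\mu_le+\nu_l\xi_l$ and expand. The term containing no $\xi_l$ differs from $T[e^{\otimes r}]$ by at most $C\varepsilon\Delta$.

For a symmetric tensor $B$, let $N(B)$ be its largest flattening norm among flattenings with at least $a$ row legs and at least $a'$ column legs. Any such flattening of $B[\xi]$ is a matrix Gaussian series. Its two variance parameters in (F1) are bounded by the squared norms of the flattenings of $B$ that place the extra leg among the columns or among the rows. Therefore

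$$
N(B[\xi])\le C\sqrt\ell\,N(B)
$$

except with probability $d^{-3}$.

Consider a term with $q\ge1$ noise vectors. Because $a,a'\ge1$, adding a leg to either side multiplies the corresponding $\beta$ by $b$. Neither side can have more than $2k-1$ legs. Lemma 2 thus gives $N(T[e^{\otimes(r-q)}])\le Cb^{q/2}\Delta$.

Contracting the noise vectors one at a time bounds the term by

$$
C\Big(\frac{\varepsilon}{\sqrt{b\ell}}\Big)^q\ell^{q/2}b^{q/2}\Delta\le C\varepsilon\Delta.
$$

A union bound over the constantly many contractions completes the proof. ∎

Algorithm 1 needs Lemma 3 only $O(\ell^2)$ times, and each time $W$ is determined before the probes are drawn. We may therefore assume that all these estimates hold, at a cost of $O(\ell^2/d^2)$ in probability.

### B.3 Filtering Phase

**Lemma 4.** *At step 4, the set $W$ is $1$-bounded, and at most $n/\ell$ inliers have been deleted.*

*Proof.* After step 1, $\|M_{s,a}\|\le Cd^{s+a}\le d^{2k}$, so $W$ is $\Lambda$-bounded. We show that one execution of step 2 makes a $\Lambda$-bounded set $\Lambda/2$-bounded, for $\Lambda\ge2$.

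Fix an admissible $(s,a)$ with $a\ge1$, and put $\lambda=\Lambda L^{s+a}\beta_a$. Let $M_\tau$ and $\widehat M_\tau$ be the true and estimated matrices after the $\tau$-th deletion. The true matrices are supported on $\mathcal S_a$. By Lemmas 2 and 3, or trivially when $s=0$,

$$
\|\widehat M_\tau-M_\tau\|\le C(\varepsilon+L^{-1})\lambda\le\lambda/20.
$$

The deletion rule gives

$$
\langle U_\tau,M_\tau\rangle\le\frac{L\beta_a}{20}\,\mathbb E_W[t^{2s}]\le\frac{\Lambda L^{s+1}\beta_a}{20}\le\frac\lambda{20}.
$$

Apply (F3) with $B_\tau=\widehat M_\tau/(2\lambda)$ and $\eta=1/20$, on a space of dimension at most $n$. Since points are only deleted, $M_R\preceq M_\tau$ for every $\tau$. Hence

$$
\|M_R\|\le\lambda_{\max}\Big(\frac1R\sum_\tau M_\tau\Big)
\le\frac\lambda{20}+\frac{2\lambda}{20}+\frac\lambda5<\frac\lambda2.
$$

The pairs with $a=0$ follow from $M_{0,0}\le1$ and $M_{s,0}=e^\top M_{s-1,1}e$. This proves the halving claim, and therefore the first assertion.

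By (R1), step 1 deletes no inlier. Each $U$ is positive semidefinite with trace one, so (R1) and Markov's inequality show that each later deletion removes at most $20n\ell^2/L$ inliers. There are $O(\ell^2)$ deletions, so the total is $O(n/\ell^2)\le n/\ell$. ∎

### B.4 Alignment Phase

Let $G=\sum_{j=2}^{2k}T_j[e^{\otimes(j-2)}]$. Apply Lemma 2 with the flattenings $(1,0)$, $(1,1)$ and $(2,0)$, the last being allowed because $k\ge2$. Together with Lemma 3, this gives

$$
\|T_1\|\le C\sqrt L,\qquad \|G\|\le CL^k,\qquad
\|G\|_F^2\le CL^{2k}b,\qquad \|\widehat G-G\|\le CL^{-k}. \tag{6}
$$

Every $F_i$ is nonnegative, including those of the outliers. By (4), (R2) and Lemma 4,

$$
\langle T_1,e\rangle+e^\top Ge=\frac1n\sum_{i\in W}\big(F_i(t_i)-1\big)\ge\gamma. \tag{7}
$$

The definition of $\Pi$ gives $\langle T_1,e\rangle\le\|T_1\|\,\|\Pi e\|$ and $e^\top\widehat Ge\le\gamma/4+\|\widehat G\|\,\|\Pi e\|^2$. Combining these with (6) and (7),

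$$
\gamma/2\le C\sqrt L\,\|\Pi e\|+CL^k\|\Pi e\|^2.
$$

It follows that $\|\Pi e\|^2\ge cL^{-k}$.

By Weyl's inequality, $\widehat G$ has no more eigenvalues above $\gamma/4$ than $G$ has above $\gamma/8$. The Frobenius bound in (6) then gives $\operatorname{rank}\Pi\le CL^{2k}b$. For the final probe, with probability at least $1-d^{-2}$,

$$
\|\Pi g-\Pi e\|\le\varepsilon+C\nu\sqrt{L^{2k}b+\ell}\le CL^{-k}.
$$

Therefore

$$
\|\Pi g-e\|^2=1-\|\Pi e\|^2+\|\Pi g-\Pi e\|^2
\le1-cL^{-k}+CL^{-2k}\le1-\ell^{-7k}.
$$

This proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2

### C.1 The Corrupted Distribution

**Lemma 5.** *There is a mixture $Q$ containing $P$ with weight $\alpha'>\alpha$ such that $t$ is sub-Gaussian under $Q$, Assumption 2 holds for $Q$, and the first $2k-1$ conditional moments of $t$ given $y$ are standard Gaussian.*

*Proof.* Work with linear functionals on polynomials of degree at most $2k-1$. Let $\mathcal C$ be the convex cone generated by point evaluations. By convex duality, its closure consists of the functionals that are nonnegative on nonnegative polynomials. Every such polynomial is a sum of squares of polynomials of degree at most $k-1$.

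Let $\mathcal G$ denote expectation under $\mathcal N(0,1)$. It is strictly positive on nonzero nonnegative polynomials, so it lies in the interior of $\mathcal C$.

Put $\lambda(y)=\lambda_{\max}(A_{k-1}(y))$ and $\omega(y)=\mathbb E_P[1+t^{2k}\mid y]$. Choose $\epsilon_0>0$ with

$$
Z_0:=\mathbb E[\lambda(y)+\epsilon_0\omega(y)]<1/\alpha,
$$

and define

$$
\Phi_y=\epsilon_0\mathcal G+\frac{\lambda(y)\mathcal G-\mathbb E_P[\,\cdot\mid y]}{\omega(y)}.
$$

The second term is nonnegative on squares, by the definition of $\lambda(y)$. It is also bounded uniformly in $y$. Thus all $\Phi_y$ lie in a compact subset of $\epsilon_0\mathcal G+\overline{\mathcal C}\subseteq\operatorname{int}\mathcal C$.

This compact set lies in the interior of the convex hull of finitely many elements of $\mathcal C$, each represented by a finitely supported measure. If these measures are convolved with a sufficiently narrow Gaussian, their convex hull still contains the set. Let $O_y$ be a convex combination of the convolved measures that represents $\Phi_y$. Choosing coefficients of least norm makes this choice measurable.

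Define

$$
Q(dt,dy)=Z_0^{-1}P(dy)\big[P(dt\mid y)+\omega(y)O_y(dt)\big].
$$

On polynomials of degree at most $2k-1$, the bracket acts as $(\lambda(y)+\epsilon_0\omega(y))\mathcal G$. Hence $Q$ is a probability measure with the required conditional moments, and $\alpha'=1/Z_0$. Under its second component, $t$ is a variable with fixed finite support plus an independent Gaussian. The remaining claims follow. ∎

Decrease $\varsigma$ so that the same value $\varsigma\le1$ works in Assumption 2 for both $P$ and $Q$.

### C.2 Reduction to Cumulants

Condition on all $n+m$ labels, which are independent of $e$. The vector of all covariates can be written as $X=X_0+\varsigma Z$, with $Z$ standard Gaussian and independent of $(e,X_0)$. Let $e_1$ be the first coordinate of $e$. Define the formal power series

$$
\kappa(s)=\frac{\mathbb E[e_1\exp\langle s,X_0\rangle]}{\mathbb E\exp\langle s,X_0\rangle}
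=\sum_{\mathbf a}\frac{\kappa_{\mathbf a}s^{\mathbf a}}{\mathbf a!},
\qquad
\|\kappa\|_D^2=\sum_{|\mathbf a|\le D}\frac{\kappa_{\mathbf a}^2}{\mathbf a!\,\varsigma^{2|\mathbf a|}}.
$$

The inequality of Schramm and Wein (2022) states that every polynomial $f$ of degree at most $D$ satisfies

$$
\mathbb E[e_1f(X)]\le\|\kappa\|_D\sqrt{\mathbb Ef(X)^2}. \tag{8}
$$

We include the short argument. Put $\bar f(z)=\mathbb Ef(X_0+z)$. Taylor's formula gives $\mathbb E[e_1f(X_0+z)]=\kappa(\nabla)\bar f(z)$. The Hermite expansion and Jensen's inequality give

$$
\sum_{\mathbf a}\frac{\varsigma^{2|\mathbf a|}}{\mathbf a!}\big(\mathbb E\,\partial^{\mathbf a}\bar f(\varsigma Z)\big)^2
=\mathbb E\bar f(\varsigma Z)^2\le\mathbb Ef(X)^2.
$$

Now (8) follows from Cauchy–Schwarz.

By (8), the conditional squared error for $e_1$ is at least $1/d-\|\kappa\|_D^2$. Averaging over the labels and using symmetry among the coordinates,

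$$
\mathbb E\|\widehat e-e\|^2\ge1-d\,\mathbb E\|\kappa\|_D^2. \tag{9}
$$

### C.3 Bounding the Cumulants

For sample $i$, define the formal series

$$
\psi_i(u)=\log\mathbb E[\exp(ut_i)\mid y_i]-u^2/2=\sum_{j\ge1}\psi_{ij}u^j.
$$

By Lemma 5, $\psi_{ij}=0$ for untrusted samples when $j<2k$. The number of samples that can contribute at order $j$ is therefore

$$
n_j=m+n\,\mathbf 1\{j\ge2k\}.
$$

Given $e$, the moment generating function of $X_0$ is $\exp\big((1-\varsigma^2)\|s\|^2/2\big)\exp(S)$, where $S=\sum_i\psi_i(\langle s_i,e\rangle)$. The first factor cancels in $\kappa$, so

$$
\kappa(s)=\sum_{N\ge1}\frac1{N!}\operatorname{cum}(e_1,\underbrace{S,\dots,S}_{N}).
$$

For $\mathbf j=(j_1,\dots,j_N)$, put $J=\sum_lj_l$. Let $\kappa^{\mathbf j}$ be the term that takes the degree-$j_l$ part of the $l$-th copy of $S$, and let

$$
B_{\mathbf j}=\operatorname{cum}(e_1,e^{\otimes j_1},\dots,e^{\otimes j_N}).
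$$

A homogeneous polynomial $\langle B,s^{\otimes J}\rangle$ has squared $\|\cdot\|_D$-norm at most $J!\,\varsigma^{-2J}\|B\|_F^2$. For $J\le D$, it follows that

$$
\|\kappa^{\mathbf j}\|_D^2\le J!\,\varsigma^{-2J}\|B_{\mathbf j}\|_F^2\prod_{l=1}^N\sum_i\psi_{ij_l}^2. \tag{10}
$$

**The label factors.** In the moment formula for a cumulant of order $j$, the absolute values of the coefficients sum to at most $j^j$. Hence $|\psi_{ij}|\le1+C^j\,\mathbb E[|t_i|^j\mid y_i]$. By Jensen's inequality and sub-Gaussianity, the $L^N$ norm of $\psi_{ij}^2$ is at most $(CD^2)^j$ for $j,N\le D$. Hölder's and Minkowski's inequalities give

$$
\mathbb E\prod_l\sum_i\psi_{ij_l}^2\le(CD^2)^J\prod_ln_{j_l}. \tag{11}
$$

**The prior factor.** An entry of $B_{\mathbf j}$ is a joint cumulant of $N+1$ monomials in the coordinates of $e$. Its magnitude is at most $(N+1)^{N+1}d^{-(J+1)/2}$. It vanishes unless both of the following hold.

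1. Every coordinate occurs an even number of times in total, by sign symmetry. Thus at most $(J-1)/2$ coordinates other than the first occur.
2. The monomials are connected through shared coordinates, by independence. Adding them in a connected order, starting from $e_1$, shows that at most $\sum_l(j_l-1)=J-N$ other coordinates occur.

With $V=\min\{(J-1)/2,\ J-N\}$, there are therefore at most $(J+1)^Jd^V$ nonzero entries. Combining this count with (10) and (11), and using $D\ge2$, we obtain a constant $C_1$ such that

$$
d\,\mathbb E\|\kappa^{\mathbf j}\|_D^2\le D^{C_1J}d^{V-J}\prod_ln_{j_l}. \tag{12}
$$

**Summation.** Put $\delta=1/(32D^{C_1})$ and $\rho=m/(\delta d)$. If $\rho>\delta$, the theorem is vacuous for sufficiently large $C$. We may thus assume $d^{-1/2}\le\rho\le\delta$.

Choose $w\in[0,1]$ with $d^{-w/2}=\rho$. Since $V\le w(J-1)/2+(1-w)(J-N)$,

$$
d^{V-J}\prod_ln_{j_l}\le\rho\prod_l\frac{n_{j_l}\rho^{j_l-2}}d.
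$$

The clean samples contribute $m\rho^{j-2}/d=\delta\rho^{j-1}\le\delta^j$ to a factor of order $j$. For sufficiently large $C$, the hypothesis gives $n\le\delta^{4k-2}d(d/m)^{2k-2}$. The untrusted samples therefore contribute, for $j\ge2k$,

$$
\frac{n\rho^{j-2}}d\le\delta^{2k}\rho^{j-2k}\le\delta^j.
$$

So (12) is at most $\rho(2D^{C_1}\delta)^J=\rho\,16^{-J}$. There are fewer than $2^J$ sequences $\mathbf j$ with sum $J$. By Minkowski's inequality,

$$
\sqrt{d\,\mathbb E\|\kappa\|_D^2}\le\sqrt\rho\sum_{J\ge1}2^J4^{-J}=\sqrt\rho.
$$

Substituting into (9) proves Theorem 2. ∎

## Appendix D. Proof of Corollary 1

**Lower bound.** Since $\sigma>0$, the conditional law of $t$ given $y$ is a nondegenerate Gaussian. Hence $A_{k-1}(y)$ is positive definite, and it has size $k\ge2$. As $t$ is standard Gaussian,

$$
\Gamma_{k-1}<\mathbb E\operatorname{tr}A_{k-1}(y)=k\le1/\alpha.
$$

Theorem 2 applies.

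**Uniform regularity.** For a current estimate $v$, write $\theta-v=re$ with $\|e\|=1$. Given an estimate $\widehat r$ of $r$, use the labels and label features

$$
u_i=\frac{y_i-\langle v,x_i\rangle}{\widehat r},\qquad
p_i=\frac{h_{\le k}(u_i)}{\|h_{\le k}(u_i)\|}.
$$

We claim that there are $\gamma>0$ and $C_0\ge1$, depending only on $\alpha$, with the following property. With probability $1-o(1)$, the training set is regular simultaneously for all $v,\widehat r$ with $r\ge C_0\sigma$ and $|r/\widehat r-1|\le\varepsilon$.

Condition (R1) does not depend on $v$ and follows as in Lemma 1. For (R2), let $\chi(t)=\|h_{\le k}(t)\|^2$. Since $\alpha\,\mathbb E\chi(t)=\alpha(k+1)>1$, we can choose $B_0$ and $\gamma>0$ with

$$
\alpha\,\mathbb E\big[\chi(t)\mathbf 1\{|t|\le B_0,\ |\zeta|\le B_0\sigma\}\big]\ge1+3\gamma. \tag{13}
$$

The integrand is bounded. As $e$ varies, its superlevel sets are Boolean combinations of $O(k)$ halfspaces in $(x,\zeta)$, so they have VC dimension $O(d)$. Since $n/d\to\infty$, the VC inequality shows that its average over the inliers converges uniformly in $e$.

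For an inlier in the event of (13), $|u_i-t_i|\le\varepsilon B_0+2B_0/C_0$. When $u_i=t_i$, we have $F_i(t_i)=\chi(t_i)$. Uniform continuity therefore gives $F_i(t_i)\ge\chi(t_i)-\gamma$ once $C_0$ and $d$ are large. After any $n/\ell$ deletions, the sum in (R2) is at least $1+2\gamma-o(1)$. This proves the claim.

**Iteration.** Start from $v=0$, and divide the clean subset equally among $O(\ell^{7k+1})$ rounds. Define $b$ from the clean sample size of one round, which only increases the constant $C$ in the statement.

In each round, let $\widehat r^{\,2}$ be the mean squared residual on a fresh clean block, minus $\sigma^2$. With probability at least $1-d^{-2}$,

$$
|\widehat r^{\,2}-r^2|\le\frac\varepsilon8(r^2+\sigma^2).
$$

If $\widehat r^{\,2}\le4C_0^2\sigma^2$, return $v$. In that case $r\le3C_0\sigma$.

Otherwise, $r\ge C_0\sigma$ and $|r/\widehat r-1|\le\varepsilon/2$. Form the probes (2) from the normalized residuals $(y-\langle v,x\rangle)/\widehat r$. These have bounded sub-Gaussian norm, and their product with $t$ has mean $r/\widehat r$. Each probe is therefore accurate with probability at least $1-d^{-2}$.

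Conditionally on the past, Appendices B.2–B.4 apply. They produce $\widehat e$ with $\|\widehat e-e\|^2\le1-\ell^{-7k}$, and in particular $\|\widehat e\|\le2$. Replace $v$ by $v+\widehat r\,\widehat e$. The new error is at most

$$
r\big(\|e-\widehat e\|+2\varepsilon\big)\le r\big(1-\ell^{-7k}/4\big).
$$

Because $\|\theta\|/\sigma$ is at most polynomial in $d$, the procedure stops within the allotted rounds. A union bound over the polylogarithmically many probes and estimates gives success probability $1-o(1)$, with $C_\alpha=3C_0$. ∎
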